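# Sensitivity analysis of diagonally dominant fractional linear systems by random walks with variance independent of stiffness and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a random walk method for linear systems of Caputo equations with a different order $\alpha_j\in(0,1)$ at each node. For any real matrix, one walk yields unbiased, finite-variance estimators of an entry of the solution and of its derivatives of every order. The derivatives may be taken with respect to the initial data, the orders, the final time, row scalings and any prescribed set of matrix entries. Each walk requires the root of one monotone scalar equation and no Mittag-Leffler function.

Suppose that the matrix is row diagonally dominant with nonpositive diagonal, the data are bounded, and the orders lie in a fixed compact subinterval of $(0,1)$. Then, at a fixed time and for perturbations of bounded size, the variances are bounded independently of the dimension and of the stiffness $\Lambda$. The earlier time and order estimators have infinite or polynomially growing variance already on two nodes.

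For these matrices we also determine the optimal number of row queries at time $1$, when the orders lie in $[1/2,1-\delta]$, $\delta\le1/4$, $\Lambda\ge C\delta^{-2}$ and the error $\varepsilon$ is small. It is of order $\Lambda/\varepsilon^2$ for the solution, $\Lambda/(\delta\varepsilon)^2$ for the time derivative, and $\Lambda\log^2(1/\delta)/(\delta\varepsilon)^2$ for the derivative under a common shift of the orders. Our method attains all three bounds.

## 1 Introduction

Calibrating a model of anomalous diffusion requires derivatives of a few observed values with respect to many parameters. After discretization in space, a typical model is
$$
{}^C_0D_t^{\alpha_j}u_j(t)=\kappa_j\,(\mathbf A\mathbf u(t))_j,\qquad j=1,\dots,n,\qquad \mathbf u(0)=\mathbf u_0, \tag{1}
$$
with $\mathbf A\in\mathbb R^{n\times n}$ and $\alpha_j\in(0,1)$. The factors $\kappa_j>0$ equal $1$ at the point where derivatives are taken; they describe relative changes of the local diffusivity. Such systems are large and stiff. Random walks suit them because they compute a single entry $u_i(T)$ without storing the history of the solution.

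The link between (1) and semi-Markov processes was developed by Orsingher, Ricciuti, Savov and Toaldo [3–5]. When the memory kernel does not depend on position, Monte Carlo solvers are given in [2, 6, 7]. Han and McLean [8] simulate walks with position-dependent orders to approximate densities and fluxes.

The closest work, and to our knowledge the state of the art for stochastic sensitivities of (1), is that of Centeno, Acebrón and Monteiro [1]. Their Theorem 2 represents $u_i(T)$ by a random walk when all $a_{jj}\ne0$. Malliavin weights and their Theorem 3 then give estimators of the first derivatives. We show in Section 2 that their time estimator can have infinite variance, and that the variance of their order estimator can grow faster than the number of jumps.

We strengthen their result in three ways.

1. **Arbitrary matrices and derivatives.** For every real $\mathbf A$ and every $\boldsymbol\alpha\in(0,1)^n$, we obtain unbiased, finite-variance estimators of derivatives of all orders. This includes derivatives with respect to entries of $\mathbf A$ that vanish (Theorems 1–3).
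2. **Uniform variance.** For row diagonally dominant matrices with nonpositive diagonal, bounded data and bounded perturbations, the variance bounds depend only on $T$, the range of the orders and the order of the derivative (Theorem 3).
3. **Optimal cost.** For these matrices, in the parameter range of Theorem 4, no algorithm improves on our number of row queries by more than an absolute constant factor. This includes the dependence on the distance of the orders from $1$.

The idea is not to sample the fractional sojourn times at all. We run an ordinary Markov chain and stop it by a rule that uses only two further random numbers. The orders, the row scalings and the final time enter only through the density of this one stopping time. Their likelihood ratio therefore does not accumulate over the jumps.

The stopping rule rests on the contour formula of Zolotarev and Kanter for stable laws [9, 10]. We also use the likelihood ratio method [11] and defensive importance sampling [14]. The lower bound is a reduction from estimating a mean [15], in a query model like those used for linear systems in [16, 17].

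Section 2 reviews the existing estimators, and Section 3 introduces the functions that define the stopping rule. Section 4 presents the method, its variance and its complexity. Section 5 treats two test cases, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Background

### 2.1 Stochastic methods for the solution

Let $(X_r)_{r\ge0}$ be a continuous-time Markov chain on $\{1,\dots,n\}$ with $X_0=i$ and jump rates $q_{jk}\ge|a_{jk}|$ for $j\ne k$. Put $q_j=\sum_{k\ne j}q_{jk}$. Let $\ell_j(r)$ be the time spent at $j$ up to time $r$, and let $N_{jk}(r)$ count the jumps from $j$ to $k$. Define
$$
M_r(\mathbf A)=\exp\Big(\sum_j(a_{jj}+q_j)\ell_j(r)\Big)\prod_{j\ne k,\ q_{jk}>0}\Big(\frac{a_{jk}}{q_{jk}}\Big)^{N_{jk}(r)}. \tag{2}
$$
Then $|M_r|\le e^{cr}$, where $c$ depends on $\mathbf A$ and the rates. Expanding a matrix exponential in powers of its off-diagonal part gives the classical Feynman–Kac formula
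$$
\mathbb E\Big[M_r(\mathbf A)\,e^{-\sum_jv_j\ell_j(r)}f(X_r)\Big]=\big(e^{r(\mathbf A-\operatorname{diag}\mathbf v)}\mathbf f\big)_i,\qquad \mathbf v,\mathbf f\in\mathbb R^n. \tag{3}
$$

For fractional systems with $a_{jj}=-\lambda_j<0$, the walk of [1] instead stays at $j$ for a time with survival function $E_{\alpha_j}(-\lambda_jt^{\alpha_j})$. Here $E_\alpha=E_{\alpha,1}$ is the Mittag-Leffler function. Their estimator $J_T$ is the initial value at the node occupied at time $T$, multiplied by one weight for each jump.

### 2.2 Stochastic methods for the sensitivities

In [1], the derivative with respect to an order is estimated by $J_T$ times the logarithmic derivative of the density of the path. The time derivative is estimated by the hazard rate of the current sojourn, times the change in $J_T$ caused by one more jump.

Section 4.3 of [1] proposes to control the variances by bounding these weights on $[0,T]$. However, the Mittag-Leffler density is singular at $0$, and the weights are unbounded. The next example shows the effect.

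**Proposition 1.** *Let*
$$
\mathbf A=\lambda\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad \mathbf u_0=(1,-1),\qquad \alpha_1=\alpha_2=\alpha,\qquad T=1.
$$
*Let $Y_T$ be the time estimator of [1], and let $Y_\alpha$ be the sum of its two order estimators. If $\alpha\le1/2$, then $\mathbb EY_T^2=\infty$. For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, for large $\lambda$,*
$$
\mathbb EY_T^2\ge c_\alpha\lambda^{1+1/\alpha},\qquad \mathbb EY_\alpha^2\ge c_\alpha\lambda\log^2\lambda .
$$

The proof is in Appendix A.1. A separate difficulty arises when an off-diagonal entry $a_{jk}$ is zero. The walk then never jumps from $j$ to $k$, so the weight for that entry vanishes although the derivative need not. Related problems of likelihood ratios are known for Markov chains with many jumps or small rates [12, 13].

## 3 Mathematical preliminaries

By the solution of (1) we mean the continuous solution of $u_j=u_j(0)+\kappa_jI^{\alpha_j}(\mathbf A\mathbf u)_j$, where $I^\alpha$ is the Riemann–Liouville integral. For large $s$, the right side is a contraction in the norm $\sup_te^{-st}\|\mathbf u(t)\|_\infty$. Hence the solution exists, is unique and grows at most exponentially. For large $s$ its Laplace transform is
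$$
\tilde{\mathbf u}(s)=s^{-1}(\mathbf V-\mathbf A)^{-1}\mathbf V\mathbf u_0,\qquad \mathbf V=\operatorname{diag}(v_j),\quad v_j=s^{\alpha_j}/\kappa_j. \tag{4}
$$

We normalize $\|\mathbf u_0\|_\infty\le1$, and choose $\alpha_*>0$ and $\delta\in(0,1/2]$ such that
$$
\alpha_*\le\alpha_j\le1-\delta\quad\text{for all }j.
$$
The *stiffness* and the *defect of dominance* are
$$
\Lambda=\max_jT^{\alpha_j}\sum_{k\ne j}|a_{jk}|,\qquad \mu=\max_jT^{\alpha_j}\Big(a_{jj}+\sum_{k\ne j}|a_{jk}|\Big)_+ .
$$
Thus $\mu=0$ exactly when $\mathbf A$ is row diagonally dominant with nonpositive diagonal. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

For $\theta\in(0,\pi)$ and $y\in\mathbb R$, put $\gamma_j=\log\kappa_j+\alpha_j\log T$ and
$$
P_j(y)=e^{-\gamma_j}\,\frac{\sin(\alpha_j\theta)}{\sin\theta}\,e^{-(1-\alpha_j)y},\qquad Q_j(y)=e^{-\gamma_j}\,\frac{\sin((1-\alpha_j)\theta)}{\sin\theta}\,e^{\alpha_jy}.
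$$
Given a nonzero $\boldsymbol\ell\in[0,\infty)^n$, define $y$ and $g$ by
$$
\sum_j\ell_jP_j(y)=1,\qquad g=\sum_j\ell_jQ_j(y). \tag{5}
$$
The first equation has a unique root, since its left side decreases strictly from $\infty$ to $0$. At this root, and for a node $k$, define
$$
D=\sum_j(1-\alpha_j)\ell_jP_j,\qquad F=\sum_j\alpha_j\ell_jQ_j,\qquad h=\Big(Q_k+\frac{F}{D}P_k\Big)e^{-g}. \tag{6}
$$
Note that $\delta\le D\le1$ and $F\le g$.

**Lemma 1.** *Let $\sigma$ be a sum of independent positive stable variables with $\mathbb Ee^{-s\sigma}=\exp(-\sum_j\ell_js^{\alpha_j}/\kappa_j)$. Then*
$$
\mathbb P(\sigma\le T)=\frac1\pi\int_0^\pi e^{-g}\,d\theta .
$$

This is the Zolotarev–Kanter contour argument [9, 10] applied to a sum. We use it as a tool and claim no novelty for it. A proof is in Appendix A.2.

**Lemma 2.** *For all $\boldsymbol\ell$ and $\theta$, and all $t\ge1$,*
$$
\text{(a)}\quad\sum_je^{-\gamma_j}\ell_j\le t^{-\alpha_*}(t+g),\qquad\qquad\text{(b)}\quad\alpha_*g\le e^y\le g/\delta .
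$$

*Proof.* By concavity, $\sin(\alpha\theta)\ge\alpha\sin\theta$ for $\alpha\in(0,1)$. The weighted arithmetic–geometric mean inequality then gives
$$
tP_j+Q_j\ge e^{-\gamma_j}\big(\alpha_jte^{-(1-\alpha_j)y}+(1-\alpha_j)e^{\alpha_jy}\big)\ge e^{-\gamma_j}t^{\alpha_j}\ge e^{-\gamma_j}t^{\alpha_*}.
$$
Multiplying by $\ell_j$ and summing proves (a).

For (b), let $R(\alpha)=\sin(\alpha\theta)/\sin((1-\alpha)\theta)$. If $\alpha\ge1/2$, then $1\le R(\alpha)\le\alpha/(1-\alpha)$. The first inequality holds because the difference of the two sines is $2\cos(\theta/2)\sin((\alpha-\frac12)\theta)\ge0$. The second holds because $\sin x/x$ decreases on $(0,\pi)$. Since $R(1-\alpha)=1/R(\alpha)$, we have $\alpha_*\le R(\alpha_j)\le1/\delta$ for every $j$. Equivalently,
$$
\alpha_*Q_j\le e^yP_j\le Q_j/\delta. \tag{7}
$$
Multiplying by $\ell_j$ and summing proves (b). ∎

The main estimate says that $h$ depends smoothly on all the orders at once, with bounds that do not involve $n$. Put
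$$
\rho(\theta)=1-(1-\delta)\theta/\pi\in(\delta,1),\qquad H=\frac1{\alpha_*}+\frac1{\rho(\theta)}+|y| .
$$
For a direction $z=(\boldsymbol\gamma',\boldsymbol\alpha')$, write $|z|_H=\|\boldsymbol\gamma'\|_\infty+H\|\boldsymbol\alpha'\|_\infty$.

**Lemma 3.** *For fixed $\boldsymbol\ell$, $k$ and $\theta$, the function $h$ is smooth in the independent variables $(\boldsymbol\gamma,\boldsymbol\alpha)$. For every $m\ge1$ and all directions $z_1,\dots,z_m$,*
$$
|\partial_{z_1}\cdots\partial_{z_m}h|\le h\prod_{l=1}^m\frac{Cm(1+g)\,|z_l|_H}{\delta}.
$$

*Proof.* We extend $h$ to complex increments $z$ with $|z|_H\le\epsilon\delta$. Here $\epsilon\le\epsilon_0$, and $\epsilon_0$ is a small absolute constant. A superscript $z$ marks perturbed quantities. All implied constants are absolute.

*Step 1: the coefficients.* Since $|\cot x|\le\max\{1/x,1/(\pi-x)\}$ on $(0,\pi)$,
$$
\theta|\cot(\alpha_j\theta)|\le\max\{1/\alpha_*,1/\rho\}\le H,\qquad \theta|\cot((1-\alpha_j)\theta)|\le\max\{1/\delta,1/\alpha_*\}\le H/\delta .
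$$
We use these bounds in the identity $\sin(x+x')/\sin x=\cos x'+\cot x\sin x'$. For complex $|w|\le1/2$, this gives
$$
P_j^z(y+w)=P_j(y)\,e^{-(1-\alpha_j)w}\,(1+O(\epsilon\delta)),\qquad Q_j^z(y+w)=Q_j(y)\,e^{\alpha_jw}\,(1+O(\epsilon)). \tag{8}
$$

*Step 2: the root.* The numbers $\ell_jP_j(y)$ are nonnegative and sum to $1$. Using $|e^x-1-x|\le|x|^2$ for $|x|\le1$, together with $D\ge\delta$, we get
$$
\Big|\sum_j\ell_jP^z_j(y+w)-1+Dw\Big|\le D|w|^2+C_1\epsilon\delta\le D\,(|w|^2+C_1\epsilon).
$$
The right side is smaller than $|Dw|$ whenever $3C_1\epsilon\le|w|\le1/2$. By Rouché's theorem, the perturbed first equation of (5) has exactly one root $y+w(z)$ with $|w(z)|<1/2$. This root is simple and satisfies $|w(z)|\le3C_1\epsilon$. It is therefore holomorphic in $z$. For real $z$ it is real, by uniqueness and conjugation, so it agrees with the root defined in (5).

*Step 3: the density.* At this root, (8) shows that every $P_j$ and $Q_j$ has been multiplied by $1+O(\epsilon)$. The same is true of $\alpha_j$ and $1-\alpha_j$, because $|\alpha_j'|\le\epsilon\delta\alpha_*$. The quantities $D$, $F$ and $g$ are sums of nonnegative terms, so they too are multiplied by $1+O(\epsilon)$. Hence so is $Q_k+FP_k/D$, and
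$$
|h^z|\le2h\,e^{C\epsilon g}.
$$
Choose $\epsilon=\epsilon_0/(1+g)$, so that $|h^z|\le Ch$. The lemma follows from Cauchy's estimate for $(t_1,\dots,t_m)\mapsto h^{t_1z_1+\dots+t_mz_m}$ on the polydisc $|t_l|\le\epsilon\delta/(m|z_l|_H)$. ∎

## 4 Description of the stochastic method

### 4.1 Stochastic representation of the solution

Fix $\theta$ and a path of the chain $X$ from Section 2.1. Let $y_r$, $g_r$ and $h(r)$ be the quantities (5) and (6) for $\boldsymbol\ell=\boldsymbol\ell(r)$ and $k=X_r$. The functions $y_r$ and $g_r$ are continuous. Between jumps, differentiating (5) gives
$$
\frac{dy_r}{dr}=\frac{P_k}{D}>0,\qquad\frac{dg_r}{dr}=Q_k+\frac FDP_k>0. \tag{9}
$$
By (5), $y_r\to-\infty$ as $r\to0$ and $y_r\to\infty$ as $r\to\infty$. Thus $g_r$ increases from $0$ to $\infty$.

Let $\xi$ be a standard exponential variable, independent of $X$ and $\theta$. We stop the chain at the time $L$ defined by
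$$
g_L=\xi. \tag{10}
$$
Given $X$ and $\theta$, the variable $L$ has survival function $e^{-g_r}$ and density $h(r)$. Given $\theta$ and $\xi$, it is a stopping time of $X$.

We need one integrability bound. For every $c>0$ and every partial derivative $\partial$ in $(\boldsymbol\gamma,\boldsymbol\alpha)$, of any order including zero,
$$
\int_0^\infty e^{cr}|\partial h(r)|\,dr\quad\text{is bounded uniformly in the path and }\theta,\text{ and locally uniformly in }(\boldsymbol\gamma,\boldsymbol\alpha). \tag{11}
$$
To see this, substitute $x=g_r$, so that $h(r)\,dr=e^{-x}dx$. Lemmas 2(b) and 3 bound $|\partial h|/h$ by a polynomial in $x$ and $|\log x|$. Lemma 2(a), with $t$ large, bounds $cr$ by a constant plus $x/2$.

**Theorem 1.** *Let $\mathbf A$ be any real matrix, $\boldsymbol\alpha\in(0,1)^n$, $\boldsymbol\kappa\in(0,\infty)^n$ and $T>0$. For any rates $q_{jk}\ge|a_{jk}|$,*
$$
u_i(T)=\mathbb E\,\frac1\pi\int_0^\pi\!\!\int_0^\infty M_r(\mathbf A)\,u_0(X_r)\,h(r)\,dr\,d\theta. \tag{12}
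$$
*In particular, $u_i(T)=\mathbb E[M_L\,u_0(X_L)]$ if $\theta$ is uniform on $(0,\pi)$ and independent of $X$.*

*Proof.* Keep the rates fixed and let $T$ vary. By (11), the right side of (12) is finite and locally Lipschitz in $T>0$.

Let $\bar h(r,T)$ be the average of $h(r)$ over $\theta$. For a fixed path, Lemma 1 gives
$$
\int_r^\infty\bar h(r',T)\,dr'=\mathbb P(\sigma\le T),
$$
where $\sigma$ corresponds to $\boldsymbol\ell(r)$. The Laplace transform of the right side in $T$ is $s^{-1}e^{-\sum_jv_j\ell_j(r)}$. Differentiating in $r$, we obtain for almost every $r$
$$
\int_0^\infty e^{-sT}\bar h(r,T)\,dT=s^{-1}v_{X_r}\,e^{-\sum_jv_j\ell_j(r)}.
$$
Since $|M_r|\le e^{cr}$ and $\min_jv_j\to\infty$ as $s\to\infty$, Fubini's theorem applies for large $s$. By (3), the Laplace transform of the right side of (12) is
$$
s^{-1}\int_0^\infty\big(e^{r(\mathbf A-\mathbf V)}\mathbf V\mathbf u_0\big)_i\,dr=s^{-1}\big((\mathbf V-\mathbf A)^{-1}\mathbf V\mathbf u_0\big)_i .
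$$
This equals $\tilde u_i(s)$ by (4). Uniqueness of the Laplace transform and continuity complete the proof. ∎

### 4.2 Stochastic representation for the derivatives

Fix a base point $\vartheta_0=(\mathbf A,\mathbf u_0,\boldsymbol\alpha,\boldsymbol\kappa=\mathbf 1,T)$. Two choices specify the estimator.

*The rates.* Choose a nonnegative matrix $(\beta_{jk})$ with row sums at most $1$, positive at the entries of $\mathbf A$ whose sensitivities are wanted. For example, $\beta_{jk}=1/n$ selects every entry. Set
$$
b_{jk}=\tfrac14T^{-\alpha_j}\beta_{jk},\qquad q_{jk}=|a_{jk}|+b_{jk}\quad(j\ne k).
$$

*The angle.* Draw $\theta$, independently of $X$, with density $1/(\pi\omega(\theta))$, where
$$
\frac1{\omega(\theta)}=\frac12+\frac{1-\delta}{2\log(1/\delta)\,\rho(\theta)} .
$$
Equivalently, with probability $1/2$ take $\theta$ uniform, and otherwise take $\log\rho(\theta)$ uniform on $(\log\delta,0)$. This choice gives
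$$
\omega\le2,\qquad\omega/\rho\le4\log(1/\delta). \tag{13}
$$

Generate $X$, $\theta$, $\xi$ and $L$ at $\vartheta_0$, and hold them and the rates fixed. For parameters $\vartheta=(\hat{\mathbf A},\hat{\mathbf u}_0,\hat{\boldsymbol\alpha},\hat{\boldsymbol\kappa},\hat T)$ with $|\hat a_{jk}-a_{jk}|\le b_{jk}$ for all $j,k$, define
$$
Z(\vartheta)=\omega(\theta)\,M_L(\hat{\mathbf A})\,\hat u_0(X_L)\,\frac{h(L;\vartheta)}{h(L;\vartheta_0)}. \tag{14}
$$

**Theorem 2.** *For every such $\vartheta$, the mean $\mathbb EZ(\vartheta)$ is the value $u_i(\hat T)$ of the system with parameters $\vartheta$. Let $\partial$ be a partial derivative of any order in $\mathbf u_0$, $\boldsymbol\alpha$, $\boldsymbol\kappa$, $T$ and the entries $a_{jk}$ with $\beta_{jk}>0$. Then*
$$
\partial u_i(T)=\mathbb E\,[\partial Z(\vartheta_0)].
$$

*Proof.* Let $\mathsf m$ be the product of the law of $X$, the measure $d\theta/\pi$ and the measure $dr$. The law of $(X,\theta,L)$ has the positive density $h(r;\vartheta_0)/\omega(\theta)$ with respect to $\mathsf m$. Hence
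$$
\mathbb EZ(\vartheta)=\int\Phi(\vartheta)\,d\mathsf m,\qquad\Phi(\vartheta)=M_r(\hat{\mathbf A})\,\hat u_0(X_r)\,h(r;\vartheta).
$$
Since $q_{jk}\ge|\hat a_{jk}|$ for $j\neq k$, the first claim follows from Theorem 1.

Now let $\hat{\mathbf A}$ be complex, with $|\hat a_{jk}-a_{jk}|\le b_{jk}$. Each ratio in (2) has modulus at most $1$, and $\operatorname{Re}\hat a_{jj}+q_j\le(\mu+\frac14)T^{-\alpha_j}$. Therefore
$$
|M_r(\hat{\mathbf A})|\le e^{(\mu+1/4)K_r},\qquad K_r=\sum_jT^{-\alpha_j}\ell_j(r). \tag{15}
$$
By Cauchy's estimate, each derivative of $M_r$ near $\mathbf A$ is bounded by a constant times an exponential in $r$, uniformly over paths. With (11), this shows that every derivative of $\Phi$ has bounded $L^1(\mathsf m)$ norm in a neighbourhood of $\vartheta_0$.

For a coordinate direction $e$, Taylor's formula with integral remainder now gives
$$
\|\partial\Phi(\vartheta+te)-\partial\Phi(\vartheta)-t\,\partial_e\partial\Phi(\vartheta)\|_{L^1(\mathsf m)}=O(t^2).
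$$
By induction, all derivatives pass under the integral. Finally, $\int\partial\Phi(\vartheta_0)\,d\mathsf m=\mathbb E[\partial Z(\vartheta_0)]$. ∎

**Remark 1.** The weights are elementary. Derivatives in $\mathbf A$ and $\mathbf u_0$ are read off from (2) and (14). For a direction $(\boldsymbol\gamma',\boldsymbol\alpha')$, put
$$
p_j=-\gamma_j'+\big(y+\theta\cot(\alpha_j\theta)\big)\alpha_j',\qquad \tilde p_j=-\gamma_j'+\big(y-\theta\cot((1-\alpha_j)\theta)\big)\alpha_j' .
$$
With a dot denoting the derivative in that direction,
$$
\dot y=\frac1D\sum_j\ell_jP_jp_j,\qquad\dot P_j=P_j\big(p_j-(1-\alpha_j)\dot y\big),\qquad\dot Q_j=Q_j(\tilde p_j+\alpha_j\dot y).
$$
The weight $\dot h/h$ then follows from (5) and (6). All sums involve only visited nodes.

### 4.3 Variance bounds

For a random variable $Y$ write $\|Y\|=(\mathbb EY^2)^{1/2}$. All quantities below are evaluated at $\vartheta_0$.

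**Theorem 3.** *Let $\mathbf A$ be any real matrix, $\|\mathbf u_0\|_\infty\le1$ and $\alpha_*\le\alpha_j\le1-\delta$. Put $U=\exp\big((8\mu)^{1/\alpha_*}/8\big)$, so that $U=1$ when $\mu=0$. Then, with an absolute constant $C$,*
$$
\|Z\|+\Big\|\sum_j\Big|\frac{\partial Z}{\partial u_0(j)}\Big|\Big\|+\Big\|\sum_{j,k}\beta_{jk}T^{-\alpha_j}\Big|\frac{\partial Z}{\partial a_{jk}}\Big|\Big\|\le CU, \tag{16}
$$
$$
\Big\|T\frac{\partial Z}{\partial T}\Big\|+\Big\|\sum_j\Big|\frac{\partial Z}{\partial\kappa_j}\Big|\Big\|\le\frac{CU}{\delta}, \tag{17}
$$
$$
\Big\|\sum_j\Big|\frac{\partial Z}{\partial\alpha_j}\Big|\Big\|\le\frac{CU}{\delta}\Big(\log\frac1\delta+\frac1{\alpha_*}+|\log T|\Big). \tag{18}
$$
*More generally, consider directions whose matrix component satisfies $|B_{jk}|\le b_{jk}$ and whose other components have maximum norm at most $1$. Every derivative of $Z$ of order $m$ along such directions has norm at most $C(m,\alpha_*,\delta,T)\,U$.*

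*Proof.* At $r=L$ we have $g=\xi$. Lemma 2(a) with $t=1$ gives $K_L\le1+\xi$. With $t=\max\{1,(8\mu)^{1/\alpha_*}\}$ it gives $\mu K_L\le(t+\xi)/8$. By (15),
$$
|M_L(\hat{\mathbf A})|\le2Ue^{3\xi/8} \tag{19}
$$
on the complex polydisc $|\hat a_{jk}-a_{jk}|\le b_{jk}$. Any polynomial in $\xi$ and $|\log\xi|$, multiplied by $e^{3\xi/8}$, is square integrable. It therefore suffices to bound the remaining factors by such polynomials.

The first two terms of (16) are controlled by (19) and $\omega\le2$. For the third, apply Cauchy's estimate in the direction $B_{jk}=b_{jk}\operatorname{sgn}(\partial M_L/\partial a_{jk})$. It gives
$$
\sum_{j,k}b_{jk}\,|\partial M_L/\partial a_{jk}|\le2Ue^{3\xi/8}.
$$

At $\boldsymbol\kappa=\mathbf 1$ we have $\partial_{\kappa_j}=\partial_{\gamma_j}$ and $T\partial_T=\sum_j\alpha_j\partial_{\gamma_j}$. Lemma 3 with $\gamma_j'=\operatorname{sgn}(\partial_{\gamma_j}h)$ and $\boldsymbol\alpha'=0$ gives $\sum_j|\partial_{\gamma_j}h|/h\le C(1+\xi)/\delta$. This proves (17).

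A change $\boldsymbol\alpha'$ of the orders at fixed $\boldsymbol\kappa$ and $T$ corresponds to $z=(\boldsymbol\alpha'\log T,\boldsymbol\alpha')$. If $\|\boldsymbol\alpha'\|_\infty\le1$, then $|z|_H\le|\log T|+H$. Lemma 2(b) gives $|y_L|\le|\log\xi|+\log(1/(\alpha_*\delta))$. Together with (13), this yields
$$
\omega H\le C\big(\alpha_*^{-1}+\log(1/\delta)+|\log\xi|\big).
$$
Choosing the signs of $\boldsymbol\alpha'$ as before and applying Lemma 3 proves (18).

For higher derivatives, apply Leibniz' rule to (14). Cauchy's estimate bounds the derivatives of $M_L$ of order at most $m$ by $2m^mUe^{3\xi/8}$. The derivatives of $\boldsymbol\gamma$ along the given directions have maximum norm bounded in terms of $m$ and $T$. The chain rule and Lemma 3 thus bound the derivatives of $h$, divided by $h$, by polynomials in $\xi$ and $|\log\xi|$ that depend only on $m,\alpha_*,\delta,T$. ∎

**Remark 2.** The bounds control the $\ell^1$ norms of whole gradients. An average of $N_s$ walks therefore has root mean square error at most $N_s^{-1/2}$ times the stated bound. This holds in the Euclidean norm, and in each fixed direction of maximum norm $1$; for the matrix gradient, the entries carry the weights in (16).

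**Remark 3.** For a nonzero matrix direction $\mathbf B$, put $\|\mathbf B\|_T=\max_jT^{\alpha_j}\sum_k|B_{jk}|$. The choice $\beta_{jk}=T^{\alpha_j}|B_{jk}|/\|\mathbf B\|_T$ gives $\|\partial_{\mathbf B}Z\|\le CU\|\mathbf B\|_T$. Row scalings are directions as large as $\mathbf A$ itself, and (17) bounds them with no factor $\Lambda$. We make no such claim for other directions of that size.

**Remark 4.** When $\mu>0$, exponential growth in $\mu^{1/\alpha_*}$ cannot be removed from (16). Indeed, for $n=1$ and $a_{11}>0$ the solution itself is $E_\alpha(\mu)\sim\alpha^{-1}e^{\mu^{1/\alpha}}$.

### 4.4 Implementation

For a trial value $y$, let $r_1(y)$ be the time at which $\sum_j\ell_j(r)P_j(y)$ reaches $1$. Let $r_2(y)$ be the time at which $\sum_j\ell_j(r)Q_j(y)$ reaches $\xi$. Since $P_j$ decreases and $Q_j$ increases in $y$,
$$
r_1(y)<L<r_2(y)\quad\text{if }y<y_L,\qquad\qquad r_2(y)<L<r_1(y)\quad\text{if }y>y_L .
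$$
This gives a bisection that never follows the chain beyond $L$.

**Algorithm 1** (one sample).

1. Draw $\theta$, $\xi$ and a seed for $X$. Start with the interval $[\log(\alpha_*\xi),\log(\xi/\delta)]$, which contains $y_L$ by Lemma 2(b).
2. Let $y$ be the midpoint. Replay $X$ from the seed until time $\min\{r_1(y),r_2(y)\}$, accumulating the two sums.
3. If $r_1$ is reached first, keep the upper half of the interval; otherwise keep the lower half. Repeat from step 2 until working precision is reached.
4. Let $y$ be the lower endpoint. Replay $X$ up to $r_1(y)$, and evaluate (14) and its derivatives.

The value and any first directional derivative need only a bounded number of accumulators. If the walk makes $\nu$ jumps, the full gradient has $O(\nu+1)$ nonzero entries. Once $y_L$ is known, it takes $O(\nu+1)$ operations to compute.

Our theorems assume that the scalar root is found exactly, as [1] assumes exact Mittag-Leffler values. Ending the bisection early amounts to rounding $\xi$. Indeed, (7), (9) and Lemma 2(b) give
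$$
\frac{d\log g_r}{dy_r}=\frac{DQ_k/P_k+F}{g_r}\le\frac{2}{\alpha_*\delta}.
$$
A final interval of length $\eta$ thus produces the exact output for a value $\tilde\xi$ with $|\log(\tilde\xi/\xi)|\le2\eta/(\alpha_*\delta)$. The number of passes is logarithmic in $1/\eta$.

### 4.5 Time complexity of the algorithm

Given $\theta$ and $\xi$, the stopping time $L$ is bounded, by Lemma 2(a). Optional stopping for the compensated jump count gives, for every real matrix,
$$
\mathbb E\nu=\mathbb E\sum_jq_j\ell_j(L)\le(\Lambda+\tfrac14)\,\mathbb EK_L\le2\Lambda+\tfrac12. \tag{20}
$$

To compare with arbitrary algorithms, let a *query* at node $j$ return row $j$ of $\mathbf A$, the order $\alpha_j$ and the value $u_0(j)$. Algorithms may be randomized and adaptive, may query any node, and may store the answers.

Let $\mathcal C(\Lambda,\delta)$ be the class of systems, of any dimension, with $T=1$, $\boldsymbol\kappa=\mathbf 1$, $\mu=0$, stiffness at most $\Lambda$, orders in $[1/2,1-\delta]$ and $\|\mathbf u_0\|_\infty\le1$. We consider four targets, each with a scale $G$.

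| Target | $u_i$ | $\sum_j\partial u_i/\partial a_{jj}$ | $\partial u_i/\partial T$ | $\sum_j\partial u_i/\partial\alpha_j$ |
|---|---|---|---|---|
| $G$ | $1$ | $1$ | $1/\delta$ | $\log(1/\delta)/\delta$ |

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Fix one of the four targets, and let $0<\delta\le1/4$, $\Lambda\ge C\delta^{-2}$ and $0<\varepsilon\le cG$. Consider algorithms that estimate the target within $\varepsilon$, with probability at least $2/3$, on every system in $\mathcal C(\Lambda,\delta)$. The least worst-case number of queries of such an algorithm lies between*
$$
c\,\Lambda G^2/\varepsilon^2\qquad\text{and}\qquad C\,\Lambda G^2/\varepsilon^2 .
$$
*The upper bound is attained by averaging the estimators of Theorem 2.*

*Proof.* Take $(\beta_{jk})$ to be the identity matrix. By Theorems 2 and 3, the target has an unbiased estimator with second moment $O(G^2)$. By Chebyshev's inequality, the average of $O(G^2/\varepsilon^2)$ copies has error at most $\varepsilon$ with probability at least $5/6$.

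Each copy queries at most $\nu+1$ nodes. By (20) and Markov's inequality, the total is $O(\Lambda G^2/\varepsilon^2)$ with probability at least $5/6$. We abort if this budget is exceeded.

The lower bound is proved in Appendix A.3. ∎

## 5 Test cases

Both cases are consequences of the results above. We report no numerical experiments.

### 5.1 Two nodes

Take the system of Proposition 1 with $\alpha$ fixed, $\lambda\to\infty$ and $\varepsilon\le1$. Here $\mu=0$ and $\Lambda=\lambda$. The true sensitivities are bounded by Theorem 3, so the second moments in Proposition 1 also describe the variances. A walk of [1] makes $\lambda/\Gamma(1+\alpha)$ jumps on average. For sample means we obtain the following comparison.

| Estimator | Variance | Expected jumps for root mean square error $\varepsilon$ |
|---|---|---|
| Time, from [1], $\alpha\le1/2$ | $\infty$ | not attainable |
| Time, from [1], $\alpha>1/2$ | $\Omega(\lambda^{1+1/\alpha})$ | $\Omega(\lambda^{2+1/\alpha}/\varepsilon^2)$ |
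| Order, from [1] | $\Omega(\lambda\log^2\lambda)$ | $\Omega(\lambda^2\log^2\lambda/\varepsilon^2)$ |
| Time or order, from (14) | $O(1)$ | $O(\lambda/\varepsilon^2)$ |

The last row counts each jump once. The bisection replays it a logarithmic number of times.

### 5.2 The fractional heat equation

Discretize ${}^C_0D_t^{\alpha(x)}u=k(x)\Delta u$ on a box in $\mathbb R^d$ by the $(2d+1)$-point stencil with mesh size $\Delta x$. Assume $0<k(x)\le k_{\max}$, $\alpha_*\le\alpha(x)\le1-\delta$, $|u(x,0)|\le1$ and homogeneous Dirichlet or Neumann conditions.

At $T=1$ we have $\mu=0$ and $\Lambda\le2dk_{\max}/\Delta x^2$. By (17) and (18), the gradients with respect to the whole fields $\alpha(x)$ and $\log k(x)$ have second moments bounded independently of $\Delta x$ and $d$. No smoothness of the coefficients or of the initial data is needed.

## 6 Conclusion

Replacing the fractional sojourn times by a single stopping rule gives unbiased, finite-variance sensitivities of all orders for every system (1). For row diagonally dominant matrices with nonpositive diagonal, the variance bounds involve neither the dimension nor the stiffness. The number of row queries is optimal in the range of Theorem 4.

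We have not treated forcing terms or orders $\alpha_j\ge1$. For matrices with a large defect of dominance, our variance bounds are exponentially large, even when the solution stays bounded. Improving them for stable but nondominant systems remains open here.

## Appendix A Proofs

### A.1 Proof of Proposition 1

The sojourn times of [1] are independent, with density $p(a)=\lambda a^{\alpha-1}E_{\alpha,\alpha}(-\lambda a^\alpha)$ and hazard rate $\varphi(a)=p(a)/E_\alpha(-\lambda a^\alpha)$. The Laplace transform of $p$ is $\lambda/(\lambda+s^\alpha)$. Hence the renewal density is $\lambda t^{\alpha-1}/\Gamma(\alpha)$, which is at least $\lambda/\Gamma(\alpha)$ on $(0,1]$. The estimator $J_T$ equals $\pm1$ and changes sign at each jump.

*The time estimator.* We have $|Y_T|=2\varphi(a)$, where $a$ is the age of the current sojourn at time $1$. Let $p_1$ denote $p$ for $\lambda=1$. Considering only paths with at least one jump,
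$$
\mathbb EY_T^2\ge\frac{4\lambda}{\Gamma(\alpha)}\int_0^1\frac{p(a)^2}{E_\alpha(-\lambda a^\alpha)}\,da\ge\frac{4\lambda^{1+1/\alpha}}{\Gamma(\alpha)}\int_0^{\lambda^{1/\alpha}}p_1(a)^2\,da .
$$
Since $p_1(a)\sim a^{\alpha-1}/\Gamma(\alpha)$ as $a\to0$, the last integral diverges for $\alpha\le1/2$. For every $\alpha$ it is bounded away from zero when $\lambda\ge1$.

*The order estimator.* Let $a_1,a_2,\dots$ be the sojourns completed before time $1$, and let $a(t)$ be the age at time $t$. Then $|Y_\alpha|=|W|$, where
$$
W=\sum_l\partial_\alpha\log\varphi(a_l)-\int_0^1\partial_\alpha\varphi(a(t))\,dt .
$$
This is the integral of $\partial_\alpha\log\varphi(a(t-))$ against the compensated jump count. For fixed $\lambda$ the integrand is $O(1+|\log a|)$, and so is square integrable. The martingale isometry gives
$$
\mathbb EW^2=\mathbb E\sum_l\big(\partial_\alpha\log\varphi(a_l)\big)^2 .
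$$

Write $\varphi(a)=\lambda a^{\alpha-1}R(\alpha,x)$ with $x=\lambda a^\alpha$. The function $R$ is smooth and positive near $x=0$, and
$$
\partial_\alpha\log\varphi(a)=(1+x\,\partial_x\log R)\log a+\partial_\alpha\log R .
$$
Fix a small $x_0\in(0,1)$, depending on $\alpha$. For large $\lambda$, a sojourn with $x\le x_0$ is shorter than $1/2$ and contributes at least $c_\alpha\log^2\lambda$. The expected number of such sojourns starting in $(0,1/2)$ is at least $\lambda(1-E_\alpha(-x_0))/(2\Gamma(\alpha))$. This proves the claim. ∎

### A.2 Proof of Lemma 1

The variable $\sigma/T$ has a continuous distribution function and Laplace exponent $\Psi(s)=\sum_j\ell_je^{-\gamma_j}s^{\alpha_j}$. By Laplace inversion,
$$
\mathbb P(\sigma\le T)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=1}e^{s-\Psi(s)}\,\frac{ds}s,
$$
where the integral is truncated symmetrically.

The functions $y(\theta)$ and $g(\theta)$ extend smoothly and evenly to $(-\pi,\pi)$, and $y(\theta)\to\infty$ as $|\theta|\to\pi$. We move the contour, within the plane slit along $(-\infty,0]$, to the curve $s(\theta)=e^{y(\theta)+\mathrm i\theta}$.

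The ends of the two truncated contours are joined by arcs in $\{|s|=R,\ \operatorname{Re}s\le1\}$. Choose $\psi\in(\pi/2,\pi)$ with $(1-\delta)\psi<\pi/2$. On these arcs, with constants depending on $\Psi$ and $\psi$,
$$
\operatorname{Re}(s-\Psi(s))\le\begin{cases}1-cR^{\alpha_*},&|\arg s|\le\psi,\\ R\cos\psi+CR^{1-\delta},&|\arg s|>\psi.\end{cases}
$$
Both bounds tend to $-\infty$, so the arcs contribute nothing in the limit.

Next, the identity
$$
e^{\mathrm i\alpha\theta}\sin\theta=\sin((1-\alpha)\theta)+e^{\mathrm i\theta}\sin(\alpha\theta)
$$
shows that $e^{-\gamma_j}s^{\alpha_j}=Q_j+sP_j$ on the curve. By (5), $\Psi(s)=g+s$ there. Hence
$$
\mathbb P(\sigma\le T)=\frac1{2\pi\mathrm i}\int_{-\pi}^{\pi}e^{-g(\theta)}\,(y'(\theta)+\mathrm i)\,d\theta .
$$
The term containing $y'$ is odd and cancels, which proves the lemma. ∎

### A.3 The lower bound in Theorem 4

*Step 1: the systems.* Attach $m$ disjoint directed paths, each with $k$ edges, to the root $i$. The edges leaving the root have weight $\lambda/m$, and all other edges have weight $\lambda$. Nonterminal nodes have diagonal entry $-\lambda$ and initial value $0$. The terminal node of path $p$ has a zero row and initial value $\zeta_p\in\{-1,1\}$. All orders equal $\alpha=1-d$.

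Apply Theorem 1 with rates equal to the off-diagonal entries and with $\theta$ uniform. Then $M_r\equiv1$. Solving (5) and (10) shows that $L$ is independent of the chain and satisfies
$$
\log L=\alpha\log T+d\log\frac1d+d\,Y_d,\qquad Y_d=\log\xi-\log\frac{\sin(d\theta)}{d\sin\theta}-\frac{\alpha}{d}\log\frac{\sin(\alpha\theta)}{\sin\theta}. \tag{21}
$$

Let $\bar\zeta$ be the average of the $\zeta_p$, and let $S_k$ be an independent sum of $k$ independent standard exponential variables. Then
$$
u_i(T)=\bar\zeta\,\Pi,\qquad\Pi=\mathbb P(S_k\le\lambda L).
$$
The probability $\Pi$ depends on $\lambda$ and $T$ only through $\lambda T^\alpha$, and it is smooth by Theorem 2. Adding $x$ to every diagonal entry multiplies $M_r$ by $e^{xr}$. At $T=1$, the four targets therefore equal $\tau\bar\zeta$, where $\tau$ is respectively
$$
\Pi,\qquad\mathbb E[L\,\mathbf 1_{\{S_k\le\lambda L\}}],\qquad\alpha\lambda\,\partial_\lambda\Pi,\qquad\partial_\alpha\Pi .
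$$
None of these depends on $m$ or on the $\zeta_p$.

*Step 2: the parameters.* For each target we find $\lambda\le\Lambda$, $\alpha\in[1/2,1-\delta]$ and $k\ge c\Lambda$ such that $|\tau|\ge cG$.

First let $\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. Take $k=\lfloor\Lambda/2\rfloor\ge\delta^{-2}$. As $d\to0$,
$$
Y_d\to\log\xi-\log(\theta/\sin\theta)+\theta\cot\theta\quad\text{almost surely}.
$$
Also, $S_k/k$ has mean $1$ and variance at most $\delta^2$. Hence there is an absolute constant $K$ such that, for all $d\in[\delta,2\delta]$, the event
$$
|d\,Y_d|+|\log(S_k/k)|\le K\delta \tag{22}
$$
has probability at least $3/4$. Put $z=\log(\lambda/k)+d\log(1/d)$. By (21),
$$
\Pi\ge3/4\quad\text{if }z\ge K\delta,\qquad\qquad\Pi\le1/4\quad\text{if }z\le-2K\delta .
$$

- For the first two targets, take $d=\delta$ and $z=K\delta$. On the event (22) we have $S_k\le\lambda L$ and $L\ge1/2$. Thus $\tau\ge3/8$.
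- For the time derivative, take $d=\delta$ and vary $\log\lambda$ so that $z$ runs from $-2K\delta$ to $K\delta$. By the mean value theorem, $\lambda\partial_\lambda\Pi\ge1/(6K\delta)$ at some point.
- For the order derivative, fix $\lambda$ so that $z=-2K\delta$ at $d=\delta$. Increase $d$ by $6K\delta/\log(1/\delta)\le\delta$. On this interval the derivative of $d\log(1/d)$ is at least $\frac12\log(1/\delta)$, so $z$ increases by at least $3K\delta$. Hence $|\partial_\alpha\Pi|\ge\log(1/\delta)/(12K\delta)$ at some point.

In every case $\log(\lambda/k)=O(\delta\log(1/\delta))$, so $\lambda\le2k\le\Lambda$.

Now let $\delta_0<\delta\le1/4$. Then $G$ is bounded, and all orders in $[1/2,3/4]$ are allowed. Take $\lambda=k/x$ with $x>0$ fixed. As $k\to\infty$, the first two values of $\tau$ tend to $\mathbb P(L>x)$ and $\mathbb E[L\mathbf 1_{\{L>x\}}]$, which are positive for small $x$.

The function $\mathbb P(L>x)$ is not constant in $x$. For some $x$ it also differs between $\alpha=1/2$ and $\alpha=3/4$, because Theorem 1 with $n=1$ gives $\mathbb Ee^{aL}=E_\alpha(a)$. The mean value theorem therefore gives $|\tau|\ge c$ for the last two targets as well, for all large $k$ and with $x$ in a fixed compact subset of $(0,\infty)$. Taking $k=\lfloor c'\Lambda\rfloor$, with $c'$ a small absolute constant, ensures $\lambda\le\Lambda$.

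*Step 3: counting queries.* Suppose that an algorithm meets the accuracy requirement with at most $N$ queries. Put $\eta=4\varepsilon/|\tau|$. This is at most $1/2$ if the constant in $\varepsilon\le cG$ is small enough.

Draw the $\zeta_p$ independently, with common mean either $\eta$ or $-\eta$. For large $m$, the average $\bar\zeta$ is within $\eta/2$ of this mean with probability at least $0.99$. In that case $|\tau\bar\zeta|\ge2\varepsilon$, so an $\varepsilon$-accurate answer reveals the sign of the mean.

Add isolated nodes with zero rows, zero initial values and order $\alpha$. Label all nodes other than the root by a uniformly random permutation. With enough isolated nodes, the following event has probability at least $0.99$: every query of a non-root label that has not appeared in an earlier answer hits an isolated node. On this event, reading $\zeta_p$ requires querying all $k$ non-root nodes of path $p$.

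We may thus simulate the algorithm by treating all such labels as isolated and drawing each $\zeta_p$ only when it is read. The simulation uses at most $N/k$ independent signs. Under either mean, it identifies that mean with probability at least $2/3-0.02$.

The Kullback–Leibler divergence between the two laws of one sign is $\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$. Pinsker's inequality then forces $N/k\ge c/\eta^2$. Therefore
$$
N\ge c\,k\,\tau^2/\varepsilon^2\ge c\,\Lambda G^2/\varepsilon^2 .\qquad∎
$$

## References

1. A. Centeno, J. A. Acebrón, J. Monteiro, *Sensitivity analysis of fractional linear systems based on random walks with negligible memory usage*, arXiv:2408.04351.
2. N. L. Guidotti, J. A. Acebrón, J. Monteiro, *A stochastic method for solving time-fractional differential equations*, arXiv:2303.15458.
3. E. Orsingher, C. Ricciuti, B. Toaldo, *On semi-Markov processes and their Kolmogorov's integro-differential equations*, J. Funct. Anal. 275 (2018), 830–868.
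4. C. Ricciuti, B. Toaldo, *Semi-Markov models and motion in heterogeneous media*, arXiv:1705.02846.
5. M. Savov, B. Toaldo, *Semi-Markov processes, integro-differential equations and anomalous diffusion-aggregation*, arXiv:1807.07060.
6. V. Kolokoltsov, F. Lin, A. Mijatović, *Monte Carlo estimation of the solution of fractional partial differential equations*, Fract. Calc. Appl. Anal. 24 (2021).
7. I. Biočić, D. E. Cedeño-Girón, A. Mijatović, B. Toaldo, *Monte Carlo approximations of time-nonlocal diffusions in bounded domains*, arXiv:2609.20128.
8. D. Han, W. McLean, *Monte Carlo and mixed finite element schemes for heterogeneous subdiffusion*, arXiv:2612.23647.
9. V. M. Zolotarev, *One-dimensional Stable Distributions*, American Mathematical Society, 1986.
10. M. Kanter, *Stable densities under change of scale and total variation inequalities*, Ann. Probab. 3 (1975), 697–707.
11. P. W. Glynn, *Likelihood ratio gradient estimation for stochastic systems*, Comm. ACM 33 (1990), 75–84.
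12. T. Wang, M. Rathinam, *Efficiency of the Girsanov transformation approach for parametric sensitivity analysis of stochastic chemical kinetics*, arXiv:1412.1005.
13. A. Gupta, M. Khammash, *Unbiased estimation of parameter sensitivities for stochastic chemical reaction networks*, arXiv:1210.3475.
14. T. Hesterberg, *Weighted average importance sampling and defensive mixture distributions*, Technometrics 37 (1995), 185–194.
15. R. Canetti, G. Even, O. Goldreich, *Lower bounds for sampling algorithms for estimating the average*, Inform. Process. Lett. 53 (1995), 17–25.
16. A. Andoni, R. Krauthgamer, Y. Pogrow, *On solving linear systems in sublinear time*, ITCS 2019.
17. T. C. Kwok, Z. Wei, M. Yang, *On solving asymmetric diagonally dominant linear systems in sublinear time*, ITCS 2026.
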